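# The Worst-Case Gap Between Decision Diagram Bounds and Linear Programming Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed binary decision diagrams (BDDs) often bound the independent set problem more tightly than the clique linear programming (LP) relaxation. We determine, up to constant factors, how much weaker they can be. We consider BDDs of width at most $W$ compiled by merging states, with the best possible variable ordering and merging decisions. Let $\lambda=\log_2(2+n/\log_2(2W))$. The worst-case ratio of the BDD bound to the LP bound on weighted graphs with at most $n$ vertices is $\Theta(\lambda^2)$. It is $\Theta(\lambda)$ for unit weights, and also $\Theta(\lambda)$ for weighted perfect graphs. The LP is exact on all of our hard instances. We also give weighted perfect graphs on which branching on variables needs exponential size if one BDD is updated by deleting arcs, but only linearly many subproblems if a BDD of width 1 is rebuilt for each.

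## 1. Introduction

A relaxed BDD represents a superset of the feasible solutions of a 0–1 problem, so that its longest path bounds the maximum value. Bergman et al. (2014) gave a top-down procedure that compiles such BDDs for the maximum weighted independent set problem. In their experiments with unit weights, BDDs of moderate width usually gave better bounds than an LP with clique inequalities, and the bounds improved as the width grew.

We ask how far this finding can be turned into a guarantee. Suppose that the variable ordering and all merging decisions are chosen optimally for the instance. How close to the LP bound must a BDD of width $W$ come?

With $\lambda=\log_2(2+n/\log_2(2W))$, the worst-case ratios of the BDD bound to the clique LP bound are as follows.

| | Perfect graphs | All graphs |
|---|---|---|
| Unit weights | $1$ | $\Theta(\lambda)$ |
| Positive weights | $\Theta(\lambda)$ | $\Theta(\lambda^2)$ |

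The entry 1 is immediate. The main result is the entry $\Theta(\lambda^2)$. It shows that for every fixed $\varepsilon>0$, width $2^{n^{1-\varepsilon}}$ has the same worst-case order, $\log^2 n$, as width 1. Even on weighted perfect graphs, a constant ratio requires width $2^{\Omega(n)}$. The lower bounds hold for every *state-based* BDD, a class that contains all outputs of the top-down procedure. No ordering or merging heuristic can avoid them.

Bergman et al. also ask whether a search procedure should update its BDD by removing arcs or compile a new one for each subproblem. We show that the difference can be exponential.

After reviewing related work, we define the BDDs under study and give an ordering that attains the upper bounds. We then show that a small BDD can enforce few conflicts between different segments of its ordering. Next we construct instances on which every ordering depends on such conflicts. We end with the consequences for branch and bound.

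## 2. Previous Work

Relaxed decision diagrams are due to Andersen et al. (2007), and Castro et al. (2022) survey their use in optimization. For independent sets, ordering and merging rules have been developed by Bergman et al. (2012, 2014), Cappart et al. (2019), and Nafar and Römer (2024). These papers assess the quality of the relaxed bound experimentally.

Razgon (2021) gives size lower bounds for exact BDDs of independent sets, and Korhonen (2021) for dynamic programs that must be correct for all weights. A relaxed BDD has an easier task, because it may be inexact and tailored to one weight vector. Lower bounds for proving a bound on a single instance are given by Chvátal (1977), Beame et al. (2007), and Atserias et al. (2021). They concern random graphs and measure the bound against the optimum. We know of no earlier result that determines the ratio to the LP bound as a function of width.

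Several of our tools are borrowed. The upper bound uses greedy covering (Lovász 1975) and geometric weight classes, which are standard in the closely related interval coloring problem (Bar-Noy et al. 2000, Pemmaraju et al. 2005). Lemma 3 is a bottleneck argument in the manner of Haken (1985), and Korhonen (2021) uses similar sparse sampling. Our instances combine the random set systems behind the set covering integrality gap with doubling sizes, as in the storage fragmentation bound of Robson (1971). Encoding an adversary's choices in a single graph follows an idea developed by Krawczyk and Walczak (2017). Our task is to show that the two logarithmic losses multiply and persist at exponential width.

## 3. Relaxed BDDs and LP Bounds

An instance is a graph $G=(V,E)$ with $n\ge1$ vertices and positive weights $w_v$. Let $N[v]$ consist of $v$ and its neighbors. For $U\subseteq V$, let $w(U)$ be the total weight of $U$ and $\alpha(U)$ the largest weight of an independent subset of $U$. The clique LP bound is

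$$z_{LP}=\max\Big\{\sum_v w_vx_v : x\ge0,\ \sum_{v\in K}x_v\le1\text{ for every clique }K\Big\}.$$

A model with only some of the clique inequalities has value at least $z_{LP}$, so our upper bounds apply to it as well.

Given an ordering $v_1,\dots,v_n$, a BDD $B$ has layers $L_1=\{r\},L_2,\dots,L_{n+1}=\{t\}$. Each node $u\ne t$ has a 0-arc and a 1-arc, leading to nodes $b_0(u)$ and $b_1(u)$ in deeper layers. Arcs may skip layers. A path *selects* $v_j$ if it leaves $L_j$ by a 1-arc, and its length is the weight of the vertices it selects. We write $z(B)$ for the length of a longest $r$–$t$ path. The width is $\max_j|L_j|$, so a BDD of width $W$ has at most $nW+1$ nodes.

The *top-down procedure* of Bergman et al. (2014) keeps a pool of nodes with distinct states $s(u)\subseteq V$. At first the pool holds only $r$, with state $V$. Iteration $j$ has three steps.

1. Choose $v_j$, and move all pool nodes whose states contain $v_j$ to $L_j$.
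2. While $|L_j|>W$, replace two or more of its nodes by one node. This node receives their incoming arcs, and its state is the union of their states.
3. For each $u\in L_j$, let $b_0(u)$ and $b_1(u)$ be the pool nodes with states $s(u)\setminus\{v_j\}$ and $s(u)\setminus N[v_j]$, creating them if necessary.

The node with empty state is $t$. Let $z_W$ be the least value of $z(B)$ over all choices in steps 1 and 2.

More generally, a BDD is *state-based* if each node $u\in L_j$ has a state $s(u)\subseteq\{v_j,\dots,v_n\}$, where $s(r)=V$ and, for $u\ne t$,

$$s(b_0(u))\supseteq s(u)\setminus\{v_j\},\qquad s(b_1(u))\supseteq s(u)\setminus N[v_j]. \tag{1}$$

Merging only enlarges states, so the top-down procedure produces state-based BDDs. Some restriction of this kind is needed for a lower bound. With integer weights, the family of all sets of weight at most $\alpha(V)$ has a BDD of width at most $\alpha(V)+1$. That BDD gives the exact bound, but only by presupposing it.

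**Lemma 1** *In a state-based BDD, let $v_j\in s(u)$. Suppose that a $u$–$t$ path selects no neighbor of $v_j$ before layer $L_j$. Then the path visits $L_j$, and $v_j$ lies in every state on the path up to and including that visit.*

*Proof.* By (1), $v_j$ stays in the state along each arc of the path that leaves a layer before $L_j$. No state in a layer after $L_j$ contains $v_j$. □

In particular, every independent set is selected by some path, and $z(B)\ge\alpha(V)$.

**Theorem 1** *Let $n,W\ge1$ and $\lambda=\log_2(2+n/\log_2(2W))$. The supremum of $z_W/z_{LP}$ over instances with at most $n$ vertices is $\Theta(\lambda^2)$. It is $\Theta(\lambda)$ over instances with unit weights, $\Theta(\lambda)$ over weighted perfect graphs, and $1$ over perfect graphs with unit weights. The implied constants are absolute. The lower bounds hold on instances with $z_{LP}=\alpha(V)$, and for all state-based BDDs of width at most $W$.*

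## 4. Orderings That Approach the LP Bound

We need two properties of the top-down procedure that hold under any merging rule.

**Lemma 2** *Let $B$ be produced by the top-down procedure with maximum width $W$.*

*(a) If a 1-arc runs from $L_j$ to $L_{j'}$ with $j'\le n$, then $v_j$ and $v_{j'}$ are nonadjacent. Hence a path selects at most one vertex from a clique whose vertices are consecutive in the ordering.*

*(b) If $\{v_1,\dots,v_j\}$ has at most $W$ independent subsets, then the vertices that a path selects from this set are independent.*

*Proof.* (a) When the arc is created, the state of its head is disjoint from $N[v_j]$. The head stays in the pool, unchanged, until a vertex of that state is chosen.

(b) Before the first merge, every path to a pool node selects an independent set. The state of the node consists of the unprocessed vertices with no neighbor in that set. The pool therefore has at most $W$ nodes through iteration $j$, and no merge occurs in these iterations. □

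**Theorem 2** *Every instance has an ordering for which the top-down procedure, with maximum width $W$ and any merging rule, gives $z(B)=O(\lambda^2)z_{LP}$. The factor is $O(\lambda)$ if the weights are all 1 or the graph is perfect, and it is $1$ if both hold.*

*Proof.* Write $z=z_{LP}$. If $W\ge2^n$, Lemma 2(b) gives $z(B)=\alpha(V)$. Otherwise let $a\ge1$ be the least integer with $\sum_{i\le a}\binom ni>W$, and put $\xi=n/a\ge1$. Since $W<(e\xi)^a$, we have

$$\frac n{\log_2(2W)}\ge\frac{\xi}{2\log_2(e\xi)},$$

and so $1+\log_2\xi=O(\lambda)$.

Place the vertices of weight greater than $z/a$ first. An independent set contains fewer than $a$ of them, so they have at most $W$ independent subsets. By Lemma 2(b), they contribute at most $z$ to any path.

For integers $0\le i<\log_2\xi$, put $f_i=a2^{i+1}$ and

$$C_i=\{v: z/f_i<w_v\le2z/f_i\}.$$

All remaining vertices have weight at most $z/n$. We place them last, and they contribute at most $z$.

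Suppose that a nonempty set $U\subseteq C_i$ has largest clique of size $\omega$. The vector equal to $1/\omega$ on $U$ and 0 elsewhere is feasible for the LP, which gives $\omega\ge|U|/f_i$. Removing a largest clique $\lceil f_i\ln\xi\rceil$ times thus leaves at most $a\le f_i/2$ vertices of $C_i$. Hence $C_i$ can be partitioned into at most $f_i(1+\ln\xi)$ cliques. List each clique consecutively. By Lemma 2(a), $C_i$ contributes at most $2z(1+\ln\xi)$, and

$$z(B)\le2z+2z\lceil\log_2\xi\rceil(1+\ln\xi).$$

With unit weights, at most one class $C_i$ is nonempty. In a perfect graph, every vertex set can be partitioned into as many cliques as the size of its largest independent subset (Lovász 1972). Then $f_i$ cliques suffice for $C_i$, and each class contributes at most $2z$. For a perfect graph with unit weights, we instead list a partition of $V$ into $\alpha(V)$ cliques. □

## 5. Long Paths in Small BDDs

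A *segment* is a set of consecutive vertices of the ordering. Suppose that we choose an independent set in each of several segments, ignoring all edges between segments. The next lemma gives a path that collects nearly half of their total weight, unless the BDD is very large.

**Lemma 3** *Let $B$ be a state-based BDD with at most $S$ nodes, whose ordering is divided into segments $V_1,\dots,V_p$. Let $I_i\subseteq V_i$ be independent and $J=\bigcup_iI_i$. Suppose that $G[J]$ has maximum degree at most $D$, where $D\ge1$, and that weights in $J$ are at most $M$. Then some $r$–$t$ path selects only vertices of $J$, selects all isolated vertices of $G[J]$, and has length at least*

$$\tfrac12w(J)-2pDM\ln S.$$

*Proof.* Form a random set $R$ by including each vertex of $J$ independently with probability $\gamma=1/(2D)$. Let $K$ be the set of vertices of $J$ with no neighbor in $R$. Then $\mathbb E\,w(K)\ge w(J)/2$.

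Consider the path from $r$ that takes the 1-arc at a node of $L_j$ exactly when $v_j\in K$. It selects only vertices of $J$. By Lemma 1, it selects all isolated vertices of $G[J]$.

Let $u_i$ be the first node of the path in or after the first layer of $V_i$. For any node $u$, put $Z_i(u)=I_i\setminus s(u)$. The path selects no neighbor of a vertex of $R$, so Lemma 1 gives $R\cap I_i\subseteq s(u_i)$. For each fixed node $u$, it follows that

$$\Pr(u_i=u)\le\Pr(R\cap Z_i(u)=\emptyset)\le e^{-\gamma|Z_i(u)|}.$$

Therefore $\mathbb E\,e^{\gamma|Z_i(u_i)|}\le S$, and Jensen's inequality gives $\mathbb E|Z_i(u_i)|\le2D\ln S$.

Within $V_i$, the path selects only vertices of the independent set $I_i$. Applying Lemma 1 at $u_i$, we see that it selects every vertex of $K\cap I_i\cap s(u_i)$. Its length is thus at least $w(K)-M\sum_i|Z_i(u_i)|$. Taking expectations proves the lemma. □

## 6. Hard Instances

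A small example shows the idea. Take as vertices the one-element and two-element subsets of $\{1,2,3,4\}$, weighted by size and adjacent when they intersect. The optimal value and the LP bound are both 4. In a state-based BDD of width 1, the node of $L_j$ has state $\{v_j,\dots,v_n\}$, by Lemma 1 applied to the path of 0-arcs. So a path can select any subsequence in which successive vertices are nonadjacent.

By symmetry, let the singletons be ordered $\{1\},\{2\},\{3\},\{4\}$. If $\{1,3\}$ precedes $\{2\}$, a path selects $\{1,3\},\{2\},\{3\},\{4\}$. Otherwise a path selects $\{1\},\{2\},\{1,3\},\{4\}$, with the last two in either order. The bound is at least 5 in both cases, because no ordering suits all three ways of pairing the elements. We now repeat this effect at many scales.

### 6.1 Partitions and Bundles

Fix integers $k\ge0$ and $d\ge1$, and put

$$h=2^{k+d},\qquad \rho=(k+1)d,\qquad \theta=h^{-20},\qquad \Delta=h^{80}.$$

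Each of $k+1$, $d2^k$ and $\rho$ is at most $h/2$. Let $q\ge h^{225}$ be a multiple of $d2^k$, and let $\Omega$ be a set of $q$ points. We have not tried to optimize the constants.

A *word* $\tau$ is a string over $\{1,2,3\}$ of length $|\tau|\le k$. A *branch* is a word of length $k$. Every word counts as a prefix of itself. For each word we define a partition $P_\tau$ of $\Omega$ into *cells* of size $2^{|\tau|}$, starting with singletons for the empty word.

Marcus et al. (2018) show that on every even number of vertices there is a 3-regular bipartite multigraph whose second largest adjacency eigenvalue is at most $2\sqrt2$. For $|\tau|<k$, place such a graph on the cells of $P_\tau$ and split it into three perfect matchings. Uniting the pairs of matching $c$ gives $P_{\tau c}$.

Let $f$ be a real function on $P_\tau$ with mean $\bar f$ and mean square $\|f\|^2$. The average of $f(X)f(Y)$ over edges $XY$ is at most $\bar f^2+\frac{2\sqrt2}3(\|f\|^2-\bar f^2)$. Since $2\sqrt2/3<19/20$,

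$$\operatorname*{avg}_{XY}\Big(\frac{f(X)+f(Y)}2\Big)^2\le\|f\|^2-\frac{\|f\|^2-\bar f^2}{40}. \tag{2}$$

A *bundle* is a set of $d$ cells from one partition.

**Lemma 4** *Let $m=|P_\tau|$. There is a list $H_\tau$ of $\Delta m$ bundles from $P_\tau$, counted with repetitions, with the following properties.*

*(a) Every set of at least $m/2$ cells contains at least $\Delta m/(2h^2)$ bundles of $H_\tau$.*

*(b) For every set $\mathcal Z$ of cells, at most $(d^2|\mathcal Z|^2/m^2+\theta^2)\Delta m$ bundles of $H_\tau$ have two or more cells in $\mathcal Z$.*

*Proof.* Choose the bundles independently and uniformly. As $m\ge4d$, a bundle lies within a given set of at least $m/2$ cells with probability at least $4^{-d}\ge h^{-2}$. It has two or more cells in $\mathcal Z$ with probability at most $d^2|\mathcal Z|^2/m^2$.

A requirement can therefore fail only if a count deviates from its mean by at least $\theta^2\Delta m$ in a specified direction. By Hoeffding's inequality, this has probability at most $e^{-2\theta^4\Delta m}=e^{-2m}$. There are at most $2^{m+1}<e^{2m}$ requirements. □

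### 6.2 The Graph

The graph $G=G(k,d,q)$ has one vertex for each word $\tau$ and each entry of $H_\tau$. The vertex has word $\tau$, and its *support* is the union of the cells in its bundle. We add $q/d$ extra vertices with the empty word, whose supports partition $\Omega$ into sets of size $d$. The weight of a vertex is the size of its support, which is at most $h/2$.

Two vertices are adjacent if their supports intersect or if neither word is a prefix of the other. For a branch $\pi$, let $V^\pi$ be the set of vertices whose words are prefixes of $\pi$. A set is independent exactly when it lies in some $V^\pi$ and its supports are pairwise disjoint. The number of vertices is

$$|V|=\frac qd+\sum_{j=0}^k3^j\frac{\Delta q}{2^j}\le h^{81}q. \tag{3}$$

Let $G^-$ be the spanning subgraph that keeps only the edges between vertices with intersecting supports. We use it in Section 8.

**Lemma 5** *For both $G$ and $G^-$, the optimal value and the LP bound equal $q$. If $k=0$, all weights are equal. If $d=1$, then $G$ is perfect.*

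*Proof.* The vertices whose supports contain a given point form a clique. Adding these $q$ clique inequalities gives $\sum_vw_vx_v\le q$, and the extra vertices attain this value. If $k=0$, all weights are $d$.

Perfection is preserved by complementation and by substituting a perfect graph for a vertex (Lovász 1972). It is also preserved by gluing graphs along a common clique, since optimal colorings of the pieces can be made to agree on the clique.

Let $\Gamma_\tau$ have one vertex $(\sigma,X)$ for each word $\sigma$ with prefix $\tau$ and each $X\in P_\sigma$, with the adjacency rule of $G$. We show by downward induction on $|\tau|$ that $\Gamma_\tau$ is perfect. If $|\tau|=k$, it has no edges.

Otherwise, for $c=1,2,3$, consider the subgraph induced by the vertices of $\Gamma_{\tau c}$ and the vertices with word $\tau$. It arises from $\Gamma_{\tau c}$ by substituting the three-vertex path

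$$(\tau,X),\quad(\tau c,X\cup Y),\quad(\tau,Y)$$

for each vertex $(\tau c,X\cup Y)$. It is therefore perfect. The complement of $\Gamma_\tau$ consists of the complements of these three subgraphs, glued along the clique of vertices with word $\tau$. So $\Gamma_\tau$ is perfect.

For $d=1$, the graph $G$ arises from the graph of the empty word by substituting cliques for vertices. □

## 7. Variable Ordering

We show that every ordering of $G$ has segments with independent sets of total weight at least $\rho q/640$. The factor $k+1$ in $\rho$ comes from the partitions, and the factor $d$ from the bundles.

### 7.1 Colored Cells

Suppose that in each partition $P_\tau$, at least half of the cells receive one color each from $\{1,\dots,p\}$. Let $A_i(\tau)$ be the union of all cells of color $i$ in the partitions $P_\sigma$, where $\sigma$ ranges over the prefixes of $\tau$.

**Lemma 6** *If $|A_i(\tau)|\le q/(4(k+1))$ for all $i$ and $\tau$, then some branch $\pi$ satisfies*

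$$\sum_i|A_i(\pi)|\ge\frac{(k+1)q}{320}.$$

*Proof.* For $X\in P_\tau$, let $f_{\tau,i}(X)=|A_i(\tau)\cap X|/|X|$. The mean of this function is $\bar f_{\tau,i}=|A_i(\tau)|/q$. Define

$$\mu(\tau)=\sum_i\bar f_{\tau,i},\qquad Q(\tau)=\sum_i\|f_{\tau,i}\|^2.$$

The colored cells of one partition have total size at most $q$, so $\mu(\tau)\le k+1$. The hypothesis then gives $\sum_i\bar f_{\tau,i}^2\le1/4$. A cell of $P_\tau$ with color $i$ has $f_{\tau,i}(X)=1$, so $Q(\tau)\ge1/2$. Hence

$$\sum_i\big(\|f_{\tau,i}\|^2-\bar f_{\tau,i}^2\big)\ge\tfrac14. \tag{4}$$

Let $|\tau|<k$. On the cells $X\cup Y$ of $P_{\tau c}$, define

$$g_{c,i}(X\cup Y)=\tfrac12\big(f_{\tau,i}(X)+f_{\tau,i}(Y)\big).$$

Sum (2) over the colors and use (4). For at least one of the three matchings $c$, we get

$$\sum_i\|g_{c,i}\|^2\le Q(\tau)-\tfrac1{160}.$$

Since $A_i(\tau)\subseteq A_i(\tau c)$, we have $0\le g_{c,i}\le f_{\tau c,i}\le1$. Thus $f_{\tau c,i}^2-g_{c,i}^2\le2(f_{\tau c,i}-g_{c,i})$. Averaging over cells and summing over colors gives

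$$Q(\tau c)\le Q(\tau)-\tfrac1{160}+2\big(\mu(\tau c)-\mu(\tau)\big).$$

So $2\mu-Q$ increases by at least $1/160$ from $\tau$ to $\tau c$. At the empty word the functions take only the values 0 and 1, and $2\mu-Q=Q\ge1/2$. After $k$ steps we reach a branch $\pi$ with $2\mu(\pi)\ge\frac12+\frac k{160}\ge\frac{k+1}{160}$. □

### 7.2 Independent Sets Within Segments

**Lemma 7** *For every ordering of $G(k,d,q)$, there are a branch $\pi$, a division into $p\le h^{103}$ segments $V_1,\dots,V_p$, and independent sets $I_i\subseteq V_i\cap V^\pi$ with*

$$\sum_iw(I_i)\ge\frac{\rho q}{640}.$$

*Proof.* We choose the segments, use them to color cells, and then extend the colored cells to disjoint bundles.

*Choosing the segments.* From left to right, take each segment as long as possible subject to $\alpha(V_i)\le\theta q$. Every weight is at most $\theta q/2$, so $\alpha(V_i)\ge\theta q/2$ for $i<p$. By (3),

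$$p\le1+\frac{2w(V)}{\theta q}\le1+h^{102}\le h^{103}.$$

We may assume that

$$\sum_i\alpha(V_i\cap V^\pi)\le\rho q\quad\text{for every branch }\pi, \tag{5}$$

since otherwise the lemma holds already. Each independent set lies in one of the $3^k$ sets $V^\pi$. Hence $(p-1)\theta q/2\le\sum_i\alpha(V_i)\le3^k\rho q$, and

$$p\le3^{k+1}\rho/\theta\le h^3/\theta. \tag{6}$$

*Coloring the cells.* Fix $\tau$ and let $m=|P_\tau|$. Call an entry of $H_\tau$ an *$i$-bundle* if its vertex lies in $V_i$. Choose a maximal family of pairwise disjoint $i$-bundles, and let $\mathcal C_i$ be the set of cells it covers. This family is an independent set of weight $|\mathcal C_i|q/m$. Thus $|\mathcal C_i|\le\theta m$, and (5) gives $\sum_i|\mathcal C_i|\le\rho m$.

Call a cell *$i$-rich* if it lies in $\mathcal C_i$ and belongs to at least $\Delta/h^4$ of the $i$-bundles. Call it *rich* if it is $i$-rich for some $i$. By maximality, every $i$-bundle has a cell in $\mathcal C_i$. The number of bundles with no rich cell is therefore at most

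$$\sum_i|\mathcal C_i|\frac\Delta{h^4}\le\frac{\rho\Delta m}{h^4}<\frac{\Delta m}{2h^2}.$$

By Lemma 4(a), more than half of the cells are rich. Give each rich cell one color $i$ for which it is $i$-rich.

Do this for every word. In each partition, the cells of color $i$ have total size at most $\theta q$. So $|A_i(\tau)|\le(k+1)\theta q\le q/(4(k+1))$, and Lemma 6 supplies a branch $\pi$.

*Extending the cells.* Fix $i$. The partitions along $\pi$ are nested, so the inclusion-maximal cells of color $i$ in these partitions are disjoint and have union $A_i(\pi)$. Process these cells in any order, starting with $I_i=\emptyset$ and $U=A_i(\pi)$.

For a cell $X\in P_\tau$, look for an $i$-bundle of $H_\tau$ that contains $X$ and whose other cells are disjoint from $U$. If there is one, add its vertex to $I_i$ and its support to $U$. Otherwise say that $X$ *fails*.

The chosen supports are pairwise disjoint, so $I_i$ is an independent subset of $V_i\cap V^\pi$. Each processed cell $X$ that does not fail contributes $d|X|$ to its weight. At the end,

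$$|U|\le|A_i(\pi)|+\alpha(V_i)\le(k+2)\theta q\le h\theta q.$$

*Counting the failures.* Let $\tau$ be a prefix of $\pi$, let $m=|P_\tau|$, and let $\mathcal Z$ be the set of cells of $P_\tau$ that meet the final set $U$. Since $q\le hm/2$, we have $|\mathcal Z|\le|U|\le h^2\theta m/2$. By Lemma 4(b), the number of bundles of $H_\tau$ with two or more cells in $\mathcal Z$ is at most

$$(h^6/16+1)\theta^2\Delta m\le h^6\theta^2\Delta m/8.$$

If $X\in P_\tau$ fails, every $i$-bundle containing $X$ is of this kind, and there are at least $\Delta/h^4$ of them. A bundle has $d\le h/2$ cells. So at most $h^{11}\theta^2m/16$ cells of color $i$ fail in $P_\tau$, and their total size is at most $h^{11}\theta^2q/16$.

Sum over the $k+1\le h/2$ prefixes and over the colors, using (6). The failed cells have total size at most $h^{15}\theta q/32\le q/1024$. We conclude that

$$\sum_iw(I_i)\ge d\Big(\frac{(k+1)q}{320}-\frac q{1024}\Big)\ge\frac{\rho q}{640}.\qquad\square$$

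Let $J=\bigcup_iI_i$ for the sets of Lemma 7. Each point lies in at most $p$ supports of vertices of $J$. Consequently,

$$\text{the support of any vertex meets the supports of at most }h^{104}\text{ vertices of }J. \tag{7}$$

Since $J\subseteq V^\pi$, this also bounds the maximum degree of $G[J]$.

### 7.3 Bounds vs. Width

**Theorem 3** *Let $B$ be a state-based BDD for $G(k,d,q)$ with at most $S$ nodes. If $\log_2S\le q/h^{225}$, then $z(B)\ge\rho q/1600$.*

*Proof.* Apply Lemma 7 to the ordering of $B$, and then Lemma 3 with $D=h^{104}$ and $M=h$. This gives

$$z(B)\ge\frac{\rho q}{1280}-2h^{208}\ln S\ge\frac{\rho q}{1280}-\frac{2q}{h^{17}}\ge\frac{\rho q}{1600}.\qquad\square$$

*Proof of Theorem 1.* Theorem 2 gives the upper bounds. A single vertex has ratio 1. This settles perfect graphs with unit weights, and it lets us assume in the other cases that $\lambda$ exceeds a sufficiently large absolute constant.

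Put

$$y=\frac n{\log_2(2W)},\qquad \beta=\lceil\log_2(nW+1)\rceil,\qquad g=\Big\lfloor\frac{\log_2(n/\beta)}{307}\Big\rfloor.$$

We have $1\le y\le n$ and $\beta\le\log_2(2n)+\log_2(2W)\le2\sqrt n+n/y$. Hence $n/\beta\ge\sqrt y/3$, so $g\ge1$ and $g=\Omega(\lambda)$.

Choose $k\ge0$ and $d\ge1$ with $k+d=g$, and let $q=dh^{225}\beta$. By (3), $G(k,d,q)$ has at most $h^{307}\beta\le n$ vertices. A BDD of width at most $W$ for this graph has at most $2^\beta$ nodes. By Theorem 3 and Lemma 5, every such state-based BDD has

$$z(B)\ge\frac{(k+1)d}{1600}\,z_{LP}.$$

The choice $(k,d)=(\lfloor g/2\rfloor,\lceil g/2\rceil)$ gives $(k+1)d\ge g^2/4$. The choice $(g-1,1)$ gives a perfect graph with $(k+1)d=g$. The choice $(0,g)$ also gives $(k+1)d=g$, with equal weights that can be scaled to 1. □

## 8. Updating and Rebuilding in Branch and Bound

Consider a binary search tree in which each internal node branches on a variable $x_v$ that is not yet fixed. At a leaf, let $F$ be the set of vertices fixed to 1. The leaf is *feasible* if $F$ is independent. A vertex is *free* if it is not fixed and has no neighbor in $F$. We compare two ways to bound a feasible leaf.

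**Updating.** One state-based BDD is compiled for the whole graph. The bound at a leaf is the length of a longest path that selects all of $F$ and otherwise only free vertices.

**Rebuilding.** Each leaf has its own state-based BDD $B'$, with any ordering, for the subgraph induced by its free vertices. The bound is $w(F)+z(B')$, or $w(F)$ if no vertex is free.

In either case, the tree *proves* the largest of the bounds at its feasible leaves.

**Theorem 4** *Let $G=G(k,d,q)$. In parts (a) and (b), suppose that the tree has $T$ leaves, every BDD has at most $S$ nodes, and $\log_2(ST)\le q/h^{225}$.*

*(a) With updating on $G$, the bound proved is at least $\rho q/1600$.*

*(b) With rebuilding on $G^-$, the bound proved is at least $\rho q/1600$.*

*(c) If $d=1$, then rebuilding on $G$ with the top-down procedure at width 1 proves the optimal value $q$, using a suitable tree with $|V|+1$ leaves and suitable orderings.*

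*Proof.* (a) Obtain $I_1,\dots,I_p$ and $J$ from Lemma 7, using the ordering of the BDD. Descend the search tree as follows. If the branching vertex lies outside $J$ or has a neighbor fixed to 1, take the 0-branch. Otherwise take a branch with at most half of the remaining leaves, and call the vertex *decisive*. We reach a feasible leaf with $F\subseteq J$ after at most $\log_2T$ decisive vertices.

Let $J'$ consist of $F$ and the free vertices of $J$. Each vertex of $J\setminus J'$ is decisive or has a decisive neighbor in $J$. By (7), there are at most $h^{104}\log_2T$ such vertices. The vertices of $F$ are isolated in $G[J']$. Applied to the sets $I_i\cap J'$, Lemma 3 therefore gives a path that is allowed at this leaf and has length at least

$$\frac{\rho q}{1280}-h^{105}\log_2T-2h^{208}\ln S\ge\frac{\rho q}{1280}-2h^{208}\log_2(ST)\ge\frac{\rho q}{1600}. \tag{8}$$

(b) Descend in the same way, but treat every branching vertex as decisive unless it has a neighbor fixed to 1. At the resulting leaf, the support of each nonfree vertex meets the support of one of at most $\log_2T$ decisive vertices. This uses the adjacency rule of $G^-$.

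Append the nonfree vertices to the ordering used at this leaf, and apply Lemma 7. The sets $I_i$ are independent in $G$ and hence in $G^-$. By (7), at most $h^{104}\log_2T$ of their vertices are nonfree. Delete these vertices and apply Lemma 3 to the BDD of the leaf. We obtain (8) again.

(c) Branch on the vertices in order of nonincreasing word length, continuing only below the 0-branches. The leaf at which all variables are 0 has bound 0.

At any other leaf, $F$ is a single vertex with some word $\tau$ and support $X$. The word of each free vertex is a prefix of $\tau$, and its support is a cell disjoint from $X$. The partitions along $\tau$ are nested, so we can arrange $\Omega$ on a line with all their cells forming intervals. Order the free vertices by the left endpoints of their supports.

By Lemma 2(a), after a path selects a vertex, the next vertex it visits has a disjoint support. That support and all later ones lie to the right of the selected one. Every path thus selects disjoint subsets of $\Omega\setminus X$, and the bound at the leaf is at most $q$. □

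**Corollary 1** *For every constant $C\ge1$, there are arbitrarily large weighted perfect graphs, with $n$ vertices, that have the following properties. Updating needs $ST\ge2^{\Omega(n)}$ to prove a bound of at most $C$ times the optimal value, where the implied constant depends on $C$. Rebuilding at width 1 proves the optimal value with $n+1$ leaves.*

*Proof.* Take $d=1$, fix $k\ge1600C$, and let $q$ grow. By (3), $q=\Omega(n)$. Apply Lemma 5 and parts (a) and (c) of Theorem 4. □

## 9. Conclusions

We determined the worst-case ratio between top-down BDD bounds and the clique LP bound, up to constant factors and at every width. Two losses occur: one from replacing a fractional clique cover by an integral one, and one from fitting many weight scales into a single ordering. Each costs a factor of order $\lambda$, and the factors multiply. In the worst case, no ordering or merging rule improves on the ordering of Theorem 2 by more than a constant factor.

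The results are asymptotic and the constants are large, so they do not conflict with the good performance of BDDs on benchmark graphs. They show that this performance depends on the structure of the instances.

Theorem 4 covers branching on variables. It does not cover branching on BDD nodes (Bergman et al. 2016), or diagrams in which paths that share nodes may use different orderings. We do not know whether such methods can remove one of the two logarithmic factors.
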